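# Sharp Random Cosine Angles for Tree Weak Learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence rates for Newton boosting depend on the cosine between the Newton direction and the best decision tree. For a random direction on $n$ random points, Zozoulenko, Falkowski, Cass and Gonon proved that the expected squared cosine at depth $J$ is at least $2^J/n$ in every Hessian metric, provided $2^J\le n$. We determine how far this bound can be improved. For the identity metric, $p$ features and $J\ge2$, the squared cosine is asymptotically
$$\frac{2^J\log p+(2^J-2)\log\max(p,\,n/2^J)}{n}$$
throughout the regime in which it tends to zero. There is thus a phase transition when the number of features reaches the average leaf size. For any sub-Gaussian noise, the formula is multiplied by the optimal sub-Gaussian constant. Uniformly over all metrics the original bound is exactly optimal, while over diagonal Hessians it improves by a factor of order $\log(n/2^J)$ and no more. As applications, we identify the sub-Gaussian null models that agree with the random proxy, and the critical penalty for optimal regression trees of bounded depth.

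## 1 Introduction

A Newton boosting step replaces the Newton direction by its best approximation among trees of depth $J$. Zozoulenko, Falkowski, Cass and Gonon [1] proved a global $\mathcal O(1/\overline\Theta_k^4k^2)$ rate for a damped version of this step, where $\overline\Theta_k$ averages the cosines between the two directions. Since a cosine can vanish on special data, they calibrate it with a random proxy: the best tree cosine with an isotropic direction on a uniform design. Their Theorem 4.2 bounds the squared proxy below by a Beta variable of mean $2^J/n$, whatever the metric.

That bound comes from one tree, chosen without looking at the direction. It does not measure the gain from searching over trees, and it does not depend on the number of features $p$. A union bound limits the gain to a factor of about $2\log(pn/2^J)$, but counts many nearly identical trees separately. Closing this gap means finding the largest $R^2$ that a decision tree can achieve on pure noise.

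In this paper, we compute that quantity to first order. A cut acting alone benefits from its $p$ choices of feature, but its threshold contributes almost nothing. Two parallel cuts can enclose a thin leaf whose position does matter, but they must then share a feature. With $m=n/2^J$, a pair of cuts therefore has $\max(p^2,pm)$ effective choices, where the union bound counts $p^2m^2$.

**Contributions:**

- **Sharp Law:** We find the exact asymptotics of the tree cosine for every sub-Gaussian noise law, whenever $J\ge2$, $m\to\infty$ and $\log p=o(m)$ (Theorem 3.4). For the identity-metric proxy this is the entire regime in which the cosine vanishes (Corollary 3.5).
- **Extremal Metrics:** The Beta bound of [1] is attained in a limit of metrics. For fixed $p$, we find the exact asymptotic range over diagonal Hessians, among which the identity is the least favourable (Theorem 3.6).
- **Null Models:** Remark F.3 of [1] predicts that unstructured labels approximately match the proxy. For i.i.d. sub-Gaussian labels, this holds asymptotically if and only if they are strictly sub-Gaussian (Corollary 4.1).
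- **Critical Penalty:** We locate the penalty per leaf at which an optimal tree of bounded depth stops splitting noise (Corollary 4.2).

### 1.1 Related Work

**Decision trees:** Counting partitions underlies capacity bounds for trees [2] and risk bounds for optimal trees [3]; see [4] for recent statistical theory. These works concern orders of magnitude. Greedy splits on pure noise are studied in [5], whereas we study the exact maximizer, as in the theory of [1]. The analogous problem for sparse linear models is maximal spurious correlation [6]. To our knowledge, the leading constant for trees and its transition at $p=m$ are new.

**Scan statistics:** The largest squared standardized Gaussian sum over one interval, or one rectangle in fixed dimension, is asymptotically $2\log n$ [7, 8]. For intervals and non-Gaussian noise, Shao [9] found the constant, building on the Erdős–Rényi law [10]. For $k\ge3$ pieces on a line, the order $k\log(en/k)$ appears as a minimax risk in [11]. We borrow approximation by rectangles on scale-dependent grids from [8, 12], and atypical blocks of logarithmic length from [9, 10]. Our additions are a matching argument for leaves that share cuts, and a construction that carries all the atypical blocks down one tree without wasting depth.

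## 2 Setup and Random Tree Angles

Let $X_1,\dots,X_n$ be independent and uniform on $[0,1]^p$. A tree recursively splits the sample by *cuts*, each of which compares one coordinate with a threshold. Write $V_T\subseteq\mathbb R^n$ for the vectors that are constant on the leaves of $T$. Throughout,
$$K=2^J,\qquad m=n/K.$$

**Definition 2.1 (Metric proxy [1]).** A *metric model* $\mathsf Q$ draws a positive definite matrix $A$, possibly depending on $X$. Given $(X,A)$, let $U_A$ be uniform on the $A$-unit sphere. The proxy is
$$\widehat\Theta^{\mathsf Q}=\max_{\operatorname{depth}(T)\le J}\ \max_{g\in V_T\setminus\{0\}}\frac{\langle U_A,g\rangle_A}{\|g\|_A}.$$
We write $\widehat\Theta$ when $A=I$, and call $\mathsf Q$ *diagonal* if $A$ is almost surely diagonal. Empirical risks with scalar predictions have diagonal Hessians.

**Assumption 2.2 (Null labels).** The labels $y_1,\dots,y_n$ are i.i.d. and independent of $X$. Their law is fixed, has mean $0$ and variance $1$, and satisfies
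$$\kappa:=\sup_{\lambda\ne0}\frac{2\log\mathbb Ee^{\lambda y_1}}{\lambda^2}<\infty .$$

Always $\kappa\ge1$. Laws with $\kappa=1$, such as the Gaussian and Rademacher laws, are called *strictly sub-Gaussian*.

For a set $C$ of sample points, put $e(C)=(\sum_{i\in C}y_i)^2/|C|$, with $e(\emptyset)=0$. The *score* of a tree is the sum of $e(C)$ over its leaves, which is the squared length of the projection of $y$ onto $V_T$. Let $G_J(n)$ be the best score at depth at most $J$, and $G^{(k)}(n)$ the best score with at most $k$ cuts. The tree cosine satisfies
$$\Theta_J(X;y)^2=G_J(n)/\|y\|_2^2,$$
and we set it to $0$ if $y=0$. For Gaussian labels, $\Theta_J(X;y)$ has the law of $\widehat\Theta$.

After padding with trivial cuts, a partition of depth $J\ge1$ is determined by $K-1$ coordinates and $K$ leaf sizes. The number of such partitions is therefore at most
$$p^{K-1}\binom{n+K-1}{K-1}\le\bigl(ep(2m+1)\bigr)^{K-1}.\tag{1}$$

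## 3 Sharp Tree-Angle Bounds

### 3.1 The Effective Number of Trees

We will show that trees with $k$ cuts behave like a family of size
$$W_k(n):=p^{\lceil k/2\rceil}\max(p,n)^{\lfloor k/2\rfloor}.$$
A *$k$-box* is an axis-aligned box that constrains at most $k$ coordinates. Its *trace* is the set of sample points it contains.

**Lemma 3.1 (Matching net).** Fix $k\ge1$ and $\varepsilon\in(0,1)$. There is a family $\mathcal N$, depending only on $X$, whose members are lists of at most $k+1$ disjoint traces of $k$-boxes, such that:

1. For every tree with at most $k$ cuts, some member of $\mathcal N$ assigns to each leaf $C$ a set $C'\subseteq C$ with $|C\setminus C'|\le\varepsilon|C|$.
2. $\mathbb E|\mathcal N|\le (B\log(2pn))^B\,W_k(n)$, where $B=B(k,\varepsilon)$.

The net gives an exponential moment bound that holds at every sample size. This will let us apply it to the subtrees of a deep tree.

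**Proposition 3.2 (Exponential moment).** Fix $k\ge1$, $u\in(0,1)$ and $\delta\in(0,1]$. There is $B=B(k,u,\delta)$ such that, for all $n,p\ge1$,
$$\mathbb E\exp\Bigl(\frac{u}{2\kappa}G^{(k)}(n)\Bigr)\le B\,W_k(n)\,(pn)^\delta .$$

A complete tree has one more cut on its last level than on all the other levels together. Each upper cut can thus be paired with a last-level cut below it. We arrange for every such pair to isolate a small set of atypical labels.

**Proposition 3.3 (Attaining the count).** Fix $h\ge2$ and $\kappa'\in(0,\kappa)$. If $n\to\infty$ and $\log p=o(n)$, then with probability tending to one,
$$G_h(n)\ge2\kappa'\log W_{2^h-1}(n),\qquad G^{(2)}(n)\ge2\kappa'\log W_2(n).$$

These three statements are proved in Appendices A and B.

### 3.2 The Sharp Law

In the main theorem, both $J$ and $p$ may depend on $n$, and $m$ may diverge arbitrarily slowly. Proofs for this subsection are in Appendix C.

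**Theorem 3.4 (Sharp tree-angle law).** Under Assumption 2.2, suppose that $J\ge2$, $m\to\infty$ and $\log p=o(m)$. Put
$$\Phi:=2\log W_{K-1}(m)=K\log p+(K-2)\log\max(p,m).$$
Then
$$\frac{n\,\Theta_J(X;y)^2}{\kappa\,\Phi}\longrightarrow1\qquad\text{in }L^1 .$$
In particular, $\mathbb E[\widehat\Theta^2]\sim\Phi/n$.

For large $J$, the bound $K/n$ of [1] therefore improves by the factor $\log(pm)$ when $p\le m$, and by $2\log p$ when $p\ge m$. The union bound over (1) gives $2\log(pm)$, which is twice too large throughout the first phase.

**Corollary 3.5 (Order for all parameters).** There are absolute constants $c_1,c_2>0$ such that, whenever $J\ge2$, $2^J\le n$ and $p\ge1$,
$$c_1\min\Bigl(1,\frac{\log(2pm)}m\Bigr)\le\mathbb E[\widehat\Theta^2]\le c_2\min\Bigl(1,\frac{\log(2pm)}m\Bigr).$$

### 3.3 Extremal Metric Models

The bound of [1] holds uniformly over metrics. The next result, proved in Appendix D, shows how much of the improvement survives that requirement. Write $\mathcal E(\mathsf Q)=n\,\mathbb E[(\widehat\Theta^{\mathsf Q})^2]$.

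**Theorem 3.6 (Extremal metrics).**

1. For all $n,p,J$ with $K<n$, there is a sequence of deterministic metrics along which $(\widehat\Theta^{\mathsf Q})^2$ converges in law to $\operatorname{Beta}(K/2,(n-K)/2)$. Hence $\inf_{\mathsf Q}\mathcal E(\mathsf Q)=K$.
2. If $J\ge2$ and $m\to\infty$, then for arbitrary $p$,
$$(1-o(1))(K-2)\log m\le\inf_{\mathsf Q\text{ diagonal}}\mathcal E(\mathsf Q)\le(2+o(1))K\log m,$$
$$\sup_{\mathsf Q}\mathcal E(\mathsf Q)\le(2+o(1))(K-1)\log(pm).$$
3. If in addition $\log p=o(\log m)$, then
$$\inf_{\mathsf Q\text{ diagonal}}\mathcal E(\mathsf Q)\sim(K-2)\log m,\qquad \sup_{\mathsf Q\text{ diagonal}}\mathcal E(\mathsf Q)\sim\sup_{\mathsf Q}\mathcal E(\mathsf Q)\sim2(K-1)\log m .$$
The identity metric asymptotically attains this infimum.

## 4 Applications of the Sharp Law

### 4.1 Null Models for Newton Boosting

For squared loss started at zero, the first Hessian is the identity and the first Newton direction is $y$. For logistic loss with independent Bernoulli$(q)$ labels, started at the true log-odds, the Hessian is a multiple of the identity and the Newton direction is proportional to the centred labels. In both cases the first cosine is $\Theta_J(X;y)$ for standardized labels $y$. Applying Theorem 3.4 to these labels and to Gaussian labels gives the following comparison.

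**Corollary 4.1 (Null models and the proxy).** Under the hypotheses of Theorem 3.4,
$$\mathbb E[\Theta_J(X;y)^2]\,/\,\mathbb E[\widehat\Theta^2]\longrightarrow\kappa .$$

The approximate equality predicted in [1, Remark F.3] thus holds for Rademacher labels. For standardized Bernoulli$(q)$ labels with $q\ne\frac12$, the optimal sub-Gaussian constant is [13]
$$\kappa=\frac{1-2q}{2q(1-q)\log\frac{1-q}{q}}>1 .$$
At $q=0.01$, the limiting ratio is about $10.8$, although the labels contain no signal.

### 4.2 Penalized Optimal Trees

Let $\widehat T_\lambda$ minimize the residual sum of squares plus $\lambda$ times the number of leaves, over trees of depth at most $J$. The following threshold is a minimal penalty in the spirit of [14]. See Appendix E for the proof.

**Corollary 4.2 (Critical penalty).** Under Assumption 2.2, fix $J\ge2$ and $\varepsilon\in(0,1)$, and let $n\to\infty$ with $\log p=o(n)$. Put
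$$\lambda_*=\kappa\log\bigl(p\max(p,n)\bigr).$$
The probability that $\widehat T_\lambda$ has a single leaf tends to $1$ if $\lambda\ge(1+\varepsilon)\lambda_*$, and to $0$ if $0\le\lambda\le(1-\varepsilon)\lambda_*$.

## Limitations

The results are first-order asymptotics for the best tree on a design with independent features. They do not describe greedy trees, or later boosting rounds, whose residuals depend on the design. We exclude stumps, for which a term of order $\log\log n$ can dominate. When the cosine does not vanish, we obtain only its order. For the infimum over diagonal metrics, a constant-factor gap remains unless $\log p=o(\log m)$.

## Conclusion

The dyadic bound of [1] is optimal as a statement about all metrics, and it loses a factor of order $\log(n/2^J)$ as a statement about diagonal Hessians. In the identity metric, the exact gain is determined by whether pairs of cuts do better with one feature or with two. The noise law enters only through its sub-Gaussian constant.

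## Appendix A: Upper Bound Proofs

### A.1 Proof of the Matching Net

Put $L=\log(2pn)$. The constant $B$ depends only on $k$ and $\varepsilon$, and may increase from line to line.

**1. Regular designs.** Call $X$ *regular* if every $k$-box $R$ satisfies
$$\tfrac12n\operatorname{vol}(R)-BL\le|R\cap X|\le2n\operatorname{vol}(R)+BL.\tag{2}$$
For a binomial variable $Z$ of mean $\mu$, Chernoff's bound gives $\mathbb P(Z\ge2\mu+x)\le e^{-x}$ and $\mathbb P(Z\le\mu/2-x)\le e^{-x}$. At most $(2pn)^{2k}$ of the $k$-boxes have all their endpoints in $n^{-1}\mathbb Z$. Every $k$-box lies between two such grid boxes, the inner one possibly empty, whose volumes differ from its own by at most $2k/n$. For large $B$, the design is therefore irregular with probability at most $(2pn)^{-k}$.

On an irregular design, let $\mathcal N$ list all tree partitions with at most $k$ cuts. There are at most $B(2pn)^k$ of them, so this case contributes at most $B$ to $\mathbb E|\mathcal N|$. From now on assume (2). By deleting cuts with an empty side, we may also assume that every leaf is nonempty.

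**2. Containers.** Let $C$ be a leaf with box $R$. For each coordinate used on the path to $C$, the box has a *side* $I$. Each endpoint of $I$ is $0$, $1$, or the threshold of a cut on that path.

Let $\sigma(I)$ be the least number $2^i/n$, with $i\ge0$ an integer, that is at least $|I|$. Define
$$\widehat I=[\ell\sigma(I),(\ell+2)\sigma(I)],\qquad \ell=\lfloor\inf I/\sigma(I)\rfloor .$$
This interval contains the closure of $I$. Replace every side by $\widehat I\cap[0,1]$ to obtain a box $\widehat R$. Its trace $\widehat C\supseteq C$ is the *container* of $C$.

If all sides have length at least $1/n$, then $\operatorname{vol}(\widehat R)\le4^k\operatorname{vol}(R)$. Otherwise $\operatorname{vol}(\widehat R)\le2/n$. Using both halves of (2) and $|C|\ge1$, we obtain a constant $B_1=B_1(k)$ with
$$|\widehat C|\le B_1L|C|.\tag{3}$$

**3. Counting containers.** The *type* of a tree records:

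- its shape;
- for each side of each leaf, the cut or boundary that supplies each endpoint;
- the scale $\sigma(I)$ of each side.

There are at most $(BL)^B$ types. Fix one, and list the sides of all leaves in nondecreasing order of scale. Call a side *fresh* if both its endpoints come from cuts, and neither cut supplies an endpoint of an earlier side. Freshness depends only on the type.

A fresh side has at most $n+1$ possible values of $\ell$. A side $I$ that is not fresh has an endpoint equal to $0$ or $1$, or lying in an earlier interval $\widehat I'$ of length at most $2\sigma(I)$. Given the earlier choices, $\inf I$ is then confined to an interval of length $3\sigma(I)$, so $\ell$ has at most four possible values.

Suppose there are $r$ fresh sides. They determine $r$ disjoint pairs of cuts, so $r\le\lfloor k/2\rfloor$. The two cuts in a pair use the same coordinate, so there are at most $p^{k-r}$ ways to assign coordinates to the cuts. For this type, the number of choices of all coordinates and all containers is therefore at most
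$$B\,p^{k-r}n^r\le B\,p^k\max(1,n/p)^{\lfloor k/2\rfloor}=B\,W_k(n).$$

**4. Rounding within containers.** The leaf $C$ is the intersection of at most $k$ initial or final segments of $\widehat C$. The coordinate and direction of each segment have already been chosen. Round each segment's length down to a multiple of
$$b=\bigl\lceil\varepsilon|\widehat C|/(kB_1L)\bigr\rceil,$$
and let $C'$ be the intersection of the shortened segments.

By (3), each rounding removes at most $b-1\le\varepsilon|C|/k$ points. Thus $C'\subseteq C$ is the trace of a $k$-box, and $|C\setminus C'|\le\varepsilon|C|$. Each rounded length has at most $kB_1L/\varepsilon+1$ possible values, so this step multiplies the count by at most $(BL)^B$. Take $\mathcal N$ to be the family of all resulting lists. ∎

### A.2 Proof of the Exponential Moment Bound

For a fixed nonempty set $C$, the variable $Z=|C|^{-1/2}\sum_{i\in C}y_i$ satisfies $\mathbb Ee^{\lambda Z}\le e^{\kappa\lambda^2/2}$. With $\xi$ an independent standard Gaussian and $0\le v<1$, it follows that
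$$\mathbb Ee^{v\,e(C)/(2\kappa)}=\mathbb Ee^{\sqrt{v/\kappa}\,\xi Z}\le\mathbb Ee^{v\xi^2/2}=(1-v)^{-1/2}.\tag{4}$$

Choose $0<\theta\le\delta/(8k)$ so that $v:=u(1+\theta)^2<1$. Then choose $\varepsilon$ with $(1+1/\theta)^2(k+1)\varepsilon\le\frac12$, and take the net $\mathcal N$ of Lemma 3.1.

Let $G'$ be the largest value of $\sum e(C')$ over the lists in $\mathcal N$. Let $Y$ be the largest value of $e(D)$ over all differences $D$ of two traces of $k$-boxes. There are at most $(2pn)^{4k}$ such differences. For each leaf,
$$e(C)\le(1+\theta)\,e(C')+(1+1/\theta)\,\varepsilon\,e(C\setminus C'),$$
and hence
$$G^{(k)}(n)\le(1+\theta)G'+(1+1/\theta)(k+1)\varepsilon Y.$$
Hölder's inequality, with exponents $1+\theta$ and $1+1/\theta$, gives
$$\mathbb Ee^{uG^{(k)}(n)/(2\kappa)}\le\bigl(\mathbb Ee^{vG'/(2\kappa)}\bigr)^{1/(1+\theta)}\bigl(\mathbb Ee^{Y/(4\kappa)}\bigr)^{\theta/(1+\theta)}.$$

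Condition on $X$ and bound each maximum by a sum. The sets within one list are disjoint, so their scores are independent. By (4), the right side is at most
$$(1-v)^{-(k+1)/2}\,\mathbb E|\mathcal N|\,\bigl(\sqrt2\,(2pn)^{4k}\bigr)^{\theta}.$$
Since $4k\theta\le\delta/2$, and any fixed power of $\log(2pn)$ is $O((pn)^{\delta/2})$, Lemma 3.1 completes the proof. ∎

## Appendix B: Lower Bound Proofs

We prove Proposition 3.3. Fix $\varepsilon\in(0,1)$. Since $\kappa'<\kappa$ and $\varepsilon$ are arbitrary, it suffices to prove both bounds up to a factor $(1-o(1))/(1+2\varepsilon)$. Passing to subsequences, we may treat the ranges $p<n^\varepsilon$, $n^\varepsilon\le p\le n$ and $p>n$ separately.

### B.1 Rich Sets

Scores are unchanged when $y$ is replaced by $-y$. We may therefore assume that $\log\mathbb Ee^{\lambda y_1}>\kappa'\lambda^2/2$ for some $\lambda>0$. By approximation, there are finitely many disjoint bounded intervals $E_r$, with left endpoints $a_r$ and probabilities $\pi_r=\mathbb P(y_1\in E_r)>0$, such that
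$$\Lambda:=\log\sum_r\pi_re^{\lambda a_r}>\kappa'\lambda^2/2 .$$
Define
$$\nu_r=\pi_re^{\lambda a_r-\Lambda},\qquad a=\sum_r\nu_ra_r,\qquad\beta_0=\sum_r\nu_r\log\frac{\nu_r}{\pi_r}=\lambda a-\Lambda .$$
Jensen's inequality gives $\beta_0\ge0$, so $a>0$. Moreover,
$$\beta_0<\lambda a-\kappa'\lambda^2/2\le\frac{a^2}{2\kappa'}=:\beta .$$
Put $\zeta=(\beta-\beta_0)/3>0$.

For each $s$, fix nonnegative integers $s_r=\nu_rs+O(1)$ with sum $s$. Call a set of $s$ sample points *rich* if exactly $s_r$ of its labels lie in $E_r$ for every $r$. Its labels sum to at least $as-O(1)$. Consequently, as $W\to\infty$,
$$S\text{ rich},\quad |S|=\lfloor\beta^{-1}\log W\rfloor\qquad\Longrightarrow\qquad e(S)\ge(2\kappa'-o(1))\log W.\tag{5}$$

### B.2 Few Features

Suppose $p<n^\varepsilon$. Sort the sample by its first coordinate, and divide it into consecutive blocks of size $s=\lfloor\beta^{-1}\log n\rfloor$. By Stirling's formula, the blocks are rich independently with probability $e^{-s(\beta_0+o(1))}$. Since $\beta_0<\beta$, the number of rich blocks tends to infinity in probability.

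Isolating $2^{h-1}-1$ of them takes at most $2^h-2$ thresholds in one coordinate, and these fit into a search tree of depth $h$. By (5), its score is at least $(\kappa'-o(1))(2^h-2)\log n$. This suffices, because
$$2\log W_{2^h-1}(n)\le(1+2\varepsilon)(2^h-2)\log n\qquad(h\ge2).$$
Isolating a single block proves the bound for $G^{(2)}(n)$.

### B.3 One Cut with Many Features

Now suppose $p\ge n^\varepsilon$. Put
$$W=p\max(p,n),\qquad s=\lfloor\beta^{-1}\log W\rfloor .$$
Then $s\asymp\log p$, $s\to\infty$ and $s=o(n)$. Divide the coordinates into $2h$ groups of size $g=\lfloor p/(2h)\rfloor$, discarding any remainder.

Call a set *typical* if, for every $r$, a fraction $\pi_r+o(1)$ of its labels lie in $E_r$. All error terms below are uniform over the sets considered.

Let $\gamma\in(0,\frac14)$ be a small constant. A uniform $s$-subset of a typical set with at least $s/\gamma$ points is rich with probability at least
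$$\frac{s!}{\prod_rs_r!}\prod_r(\pi_r-\gamma-o(1))^{s_r}=e^{-s(\beta_0+O(\gamma)+o(1))}.$$
Fix $\gamma$ so small that, for large $n$, this probability is at least
$$\rho:=e^{-s(\beta-2\zeta)},\tag{6}$$
and also
$$(1-3\gamma)^s\ge\max\bigl(e^{-\zeta s},p^{-1/2}\bigr).\tag{7}$$

**Lemma B.1 (Routing step).** Condition on the labels. Let $C$ be a typical set of at least $\gamma^hn/2$ points, and let $S\subseteq C$ have at most $s$ points. Suppose both sets were chosen without inspecting two given groups of coordinates. With conditional probability $1-o(1)$, those groups provide a cut of $C$ such that:

1. Its threshold lies in $[1-3\gamma,1-\gamma]$.
2. The left child contains $S$.
3. The right child contains a rich $s$-set that one further cut separates from the rest of that child.

*Proof.* Put $C^\circ=C\setminus S$, which is typical. For each coordinate $j$ of the first group, we require $X_{ij}<1-3\gamma$ for all $i\in S$. This has probability at least $(1-3\gamma)^s$ and is independent of the coordinates of $C^\circ$. In each of two cases, we show that a suitable rich set appears in $C^\circ$ with probability at least
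$$e^{-o(s)}\min\bigl(1,\max(p,n)\rho\bigr).\tag{8}$$

**Case 1: Parallel cuts ($p\le n$).** Sort $C^\circ$ by decreasing coordinate $j$. Skip the first $\lceil2\gamma|C^\circ|\rceil$ points, and form the next $b=\lfloor n/(s\log n)\rfloor$ blocks of size $s$. Since $s\asymp\log n$, we have $b=ne^{-o(s)}$.

Reveal the blocks one at a time, without revealing the skipped points. Each is a uniform subset of the unrevealed points, which remain typical because $bs=o(n)$. Some block is therefore rich with probability at least $1-(1-\rho)^b\ge\frac12\min(1,b\rho)$, which gives (8).

Cut just below that block. It then consists of the $s$ lowest points of the right child in coordinate $j$. By Hoeffding's inequality, outside an event of probability $2pe^{-\Omega(n)}=o(1)$, all the blocks for all $j$ lie in $(1-3\gamma,1-\gamma)$. This gives the required threshold.

**Case 2: Crossing cuts ($p>n$).** Put $t=\lceil s/\gamma\rceil$. For each coordinate $j'$ of the second group, let $P_{j'}$ consist of the $t$ points of $C^\circ$ that are largest in that coordinate. These are independent uniform $t$-subsets of $C^\circ$. With probability $1-o(1)$, at least half of them are typical.

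For $j'\ne j''$ and fixed $\delta>0$,
$$\mathbb P\bigl(|P_{j'}\cap P_{j''}|\ge\delta t\bigr)\le2^t\bigl(t/|C^\circ|\bigr)^{\delta t}=o(p^{-2}),$$
because $t\asymp\log p$ and $t=o(n)$. So, with probability $1-o(1)$, all pairwise intersections have size $o(s)$. Condition on sets $P_{j'}$ with these two properties, and retain the typical ones.

For $j$ in the first group, let $R_j=\{i\in C^\circ:X_{ij}>1-\gamma\}$. It contains each point independently with probability $\gamma$. Let $F_{j'}$ be the event that $R_j\cap P_{j'}$ is a rich $s$-set. This intersection has size $s$ with probability of order $s^{-1/2}$, and given its size it is uniform. Hence $\mathbb P(F_{j'})\ge e^{-o(s)}\rho$.

The events $F_{j'}$ and $F_{j''}$ are independent given the restriction of $R_j$ to $P_{j'}\cap P_{j''}$. Every possible restriction has probability at least $\gamma^{|P_{j'}\cap P_{j''}|}=e^{-o(s)}$, so conditioning on it increases probabilities by a factor of at most $e^{o(s)}$. Therefore
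$$\mathbb P(F_{j'}\cap F_{j''})\le e^{o(s)}\,\mathbb P(F_{j'})\,\mathbb P(F_{j''}).$$
With $\mu=\sum_{j'}\mathbb P(F_{j'})\ge e^{-o(s)}p\rho$, the second moment inequality gives
$$\mathbb P\Bigl(\bigcup_{j'}F_{j'}\Bigr)\ge\frac{\mu^2}{\mu+e^{o(s)}\mu^2},$$
which implies (8). Cut coordinate $j$ at $1-\gamma$. When $S$ goes left, the right child is $R_j$, and the rich set $R_j\cap P_{j'}$ consists of its $s$ largest points in coordinate $j'$.

**Repeating over coordinates.** In both cases the $g=pe^{-o(s)}$ trials indexed by $j$ are conditionally independent. By (6)–(8) and $W\ge e^{\beta s}$, their expected number of successes is at least
$$e^{-o(s)}(1-3\gamma)^s\min(p,W\rho)\ge e^{-o(s)}\min\bigl(p^{1/2},e^{\zeta s}\bigr)\longrightarrow\infty .$$
So some trial succeeds with probability $1-o(1)$. ∎

### B.4 Assembling the Tree

With probability $1-o(1)$, every $h$-box of volume at least $\gamma^h$ has a typical trace with at least $\gamma^hn/2$ points. This follows from Hoeffding's inequality and the grid approximation of Appendix A.1, since there are only $e^{o(n)}$ grid boxes.

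Reveal the labels, and then reveal two new groups of coordinates at each depth $0,\dots,h-2$. Start at the root with $S=\emptyset$, and apply Lemma B.1 at every node. The left child inherits the set $S$ held by its parent. The right child holds the new rich set.

Stop if a node is too small or atypical, which can be decided from the data already revealed. The cuts along a path use distinct coordinates and have thresholds in $[1-3\gamma,1-\gamma]$, so every node has volume at least $\gamma^h$. Stopping therefore has probability $o(1)$. The lemma is applied a bounded number of times, so the whole construction succeeds with probability $1-o(1)$.

At depth $h-1$, every node except the leftmost holds one rich $s$-set. The node is contained in the right child where that set was created, so the further cut from Lemma B.1 still isolates the set. Use it as the node's last cut.

For the leftmost node, take an unused group and put $s'=\lfloor\beta^{-1}\log p\rfloor$. In each of its $g$ coordinates, the top $s'$ points of the node are rich independently, with probability at least $e^{-s'(\beta-2\zeta)}$. Since $ge^{-s'(\beta-2\zeta)}\to\infty$, one cut isolates such a set with probability $1-o(1)$.

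By (5), the resulting tree has score at least
$$(2\kappa'-o(1))\bigl[(2^{h-1}-1)\log W+\log p\bigr]=(2\kappa'-o(1))\log W_{2^h-1}(n).$$
Finally, one application of Lemma B.1 at the root, followed by its further cut, gives $G^{(2)}(n)\ge(2\kappa'-o(1))\log W_2(n)$. This proves Proposition 3.3. ∎

## Appendix C: Proofs of the Sharp Law

### C.1 Proof of Theorem 3.4

Write $G=G_J(n)$, and note that
$$\Phi\ge\tfrac12K\log(pm)\longrightarrow\infty.\tag{9}$$
Passing to subsequences, we may assume that $J$ is constant or that $J\to\infty$.

**1. Independent subtrees.** Scores depend on $X$ only through its $p$ coordinate orders, which are independent and uniform. Split off a prescribed number of initial points in a prescribed coordinate. Given the two resulting sets, the orders restricted to them are again independent and uniform.

Now fix $h\le J$, and put $N=2^{J-h}$ and $\bar n=n/N=2^hm$. Specify the top $J-h$ levels of a tree by their coordinates and by the sizes $n_1,\dots,n_N$ of the nodes at depth $J-h$. By induction, for each fixed specification, the best scores below these nodes are independent, with the laws of $G_h(n_1),\dots,G_h(n_N)$.

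**2. Upper bound.** We claim that, for each fixed $u\in(0,1)$,
$$\log\mathbb Ee^{uG/(2\kappa)}\le(\tfrac12+o(1))\Phi.\tag{10}$$
For constant $J$, this follows from (9) and Proposition 3.2 with $k=K-1$ and $\delta$ arbitrarily small.

For $J\to\infty$, fix $h$ and put $k=2^h-1$. Proposition 3.2 with $\delta=1$, together with $\max(1,x)\le e^x$, gives
$$\mathbb Ee^{uG_h(n_i)/(2\kappa)}\le B\,W_k(\bar n)\,p\bar n\,e^{(k+1)n_i/\bar n}.$$
Taking $B\ge1$, this also holds when $n_i=0$. As in (1), there are at most $(ep(2\bar n+1))^N$ specifications of the top levels. Sum over them, using independence and $\sum_in_i/\bar n=N$, to obtain
$$\log\mathbb Ee^{uG/(2\kappa)}\le N\bigl[\log W_k(m)+2\log(pm)+O_{h,u}(1)\bigr].$$
The first term is at most $\Phi/2$. By (9), the second is at most $2^{2-h}\Phi$ and the third is $o(\Phi)$. Since $h$ is arbitrary, (10) follows.

Markov's inequality now gives
$$\mathbb P(G\ge x\kappa\Phi)\le e^{-(ux-1-o(1))\Phi/2}.$$
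Integrating over $x\ge u^{-2}$ and then letting $u\uparrow1$ yields
$$\mathbb E\bigl(G/(\kappa\Phi)-1\bigr)_+\longrightarrow0.\tag{11}$$

**3. Lower bound.** For constant $J$, Proposition 3.3 gives $\mathbb EG\ge(1-o(1))\kappa\Phi$.

For $J\to\infty$, fix $h\ge2$ and take a specification with every $n_i\in\{\lfloor\bar n\rfloor,\lceil\bar n\rceil\}$. Since $\bar n\to\infty$ and $\log p=o(\bar n)$, Proposition 3.3 gives
$$\mathbb EG\ge\sum_i\mathbb EG_h(n_i)\ge(2\kappa-o(1))N\log W_{2^h-1}(m)\ge(1-2^{1-h}-o(1))\kappa\Phi .$$
As $h$ is arbitrary, again $\mathbb EG\ge(1-o(1))\kappa\Phi$. Combining this with (11) and the identity $|x|=2x_+-x$, we conclude that $G/(\kappa\Phi)\to1$ in $L^1$.

**4. Normalization.** We have $\|y\|_2^2/n\to1$ in probability, so $n\Theta_J(X;y)^2/(\kappa\Phi)\to1$ in probability. Moreover,
$$n\Theta_J(X;y)^2\le2G+n\mathbf 1\{\|y\|_2^2\le n/2\},$$
and the last event has exponentially small probability by Chernoff's bound. This gives uniform integrability, and hence convergence in $L^1$. ∎

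### C.2 Proof of Corollary 3.5

Let $z$ be a standard Gaussian vector independent of $(X,A)$, and let $\Pi_V$ denote Euclidean projection onto $V$. For every metric model,
$$(\widehat\Theta^{\mathsf Q})^2\overset d=\max_T\frac{\|\Pi_{A^{1/2}V_T}z\|_2^2}{\|z\|_2^2},\qquad \mathcal E(\mathsf Q)=\mathbb E\max_T\|\Pi_{A^{1/2}V_T}z\|_2^2.\tag{12}$$
The second identity uses the independence of $\|z\|_2$ and $z/\|z\|_2$.

Given $(X,A)$, each squared projection is chi-squared with at most $K$ degrees of freedom. By Jensen's inequality, the expected maximum of $M$ such variables is at most
$$u^{-1}\bigl[2\log M-K\log(1-u)\bigr],\qquad 0<u<1.\tag{13}$$
Taking $M$ from (1) and $u=\frac12$, and using $\widehat\Theta\le1$, proves the upper bound.

Suppose the lower bound fails. Then along some sequence of parameters,
$$\tau:=\mathbb E[\widehat\Theta^2]\big/\min\bigl(1,\log(2pm)/m\bigr)\longrightarrow0 .$$
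The bound $\mathbb E[\widehat\Theta^2]\ge1/m$ of [1, Theorem 4.2] forces $m\to\infty$. Restrict the trees to $p'=\min(p,\lceil e^{m\sqrt\tau}\rceil)$ features. Since $\log p'=o(m)$, Theorem 3.4 and (9) eventually give
$$\mathbb E[\widehat\Theta^2]\ge\frac{\log(p'm)}{3m}.$$
If $p'=p$, this bounds $\tau$ away from zero. Otherwise it gives $\tau\ge\sqrt\tau/3$. Both contradict $\tau\to0$. ∎

## Appendix D: Extremal Metric Proofs

**Proof of Theorem 3.6, part 1.** There are finitely many partitions of $\{1,\dots,n\}$ into at most $K$ parts. A generic subspace $H$ of dimension $n-K$ meets each corresponding space of piecewise constant vectors only at zero. Let $P$ be the orthogonal projection onto $H^\perp$, and put
$$A_\tau=P+\tau^2(I-P).$$
Since $P$ is injective on every $V_T$, the subspace $A_\tau^{1/2}V_T$ converges to $PV_T\subseteq H^\perp$ as $\tau\downarrow0$. Almost surely some tree has $K$ nonempty leaves, and for that tree $PV_T=H^\perp$.

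The ratio in (12) therefore converges almost surely to $\|Pz\|_2^2/\|z\|_2^2$, which has the stated Beta law. Bounded convergence gives $\inf_{\mathsf Q}\mathcal E(\mathsf Q)\le K$. The reverse inequality is [1, Theorem 4.2].

**Part 2.** Let $Z_r$ be the sum of the $r$ largest values of $z_i^2$. For $1\le r\le K$, take $r$ disjoint groups of $\lfloor m\rfloor$ indices and the maximum in each. This gives
$$\mathbb EZ_r\ge(2-o(1))\,r\log m .$$
Conversely, (13) with $M=\binom nK\le(em)^K$ and $u$ arbitrarily close to $1$ gives $\mathbb EZ_K\le(2+o(1))K\log m$.

For $A=\operatorname{diag}(w_i)$, the squared projection in (12) equals
$$\sum_{C\text{ leaf}}\frac{\bigl(\sum_{i\in C}\sqrt{w_i}\,z_i\bigr)^2}{\sum_{i\in C}w_i}.$$
A singleton leaf $\{i\}$ contributes $z_i^2$, whatever the weights. Any $K/2-1$ points can be isolated with at most $K-2$ thresholds in the first coordinate. Every diagonal model therefore satisfies $\mathcal E(\mathsf Q)\ge\mathbb EZ_{K/2-1}$, which proves the lower bound on the infimum.

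Next, index the points by increasing first coordinate and take $w_i=\tau^{-i}$. As $\tau\downarrow0$, the contribution of a leaf $C$ tends to $z_{\max C}^2$. Distinct leaves have distinct maxima, and any $K-1$ indices can be made right endpoints of leaves. By dominated convergence, these diagonal models $\mathsf Q_\tau$ satisfy
$$\mathbb EZ_{K-1}\le\lim_{\tau\downarrow0}\mathcal E(\mathsf Q_\tau)\le\mathbb EZ_K.\tag{14}$$
The right inequality proves the upper bound on the infimum. The bound on the supremum follows from (1), (12) and (13), with $u$ arbitrarily close to $1$.

**Part 3.** If $\log p=o(\log m)$, then $\Phi\sim(K-2)\log m$. By Theorem 3.4, the identity metric attains the lower bound of part 2. The left inequality in (14) matches the upper bound on the supremum. ∎

## Appendix E: Proof of the Critical Penalty

The residual sum of squares of a tree is $\|y\|_2^2$ minus its score. Since $W_k(n)\le(p\max(p,n))^{k/2}$, Proposition 3.2 and Markov's inequality show that, with probability tending to one,
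$$G^{(k)}(n)\le(1+\varepsilon/2)\,k\lambda_*\qquad\text{for all }1\le k\le2^J-1 .$$
A tree with $k$ cuts pays $k\lambda$ more in penalty than the single leaf, whose score is nonnegative. So the single leaf is the unique minimizer when $\lambda\ge(1+\varepsilon)\lambda_*$.

Conversely, with probability tending to one, Proposition 3.3 provides a tree with at most two cuts and score at least $(2-\varepsilon)\lambda_*$. The single leaf has score $O_{\mathbb P}(1)$. If $\lambda\le(1-\varepsilon)\lambda_*$, the former tree improves the objective by at least $\varepsilon\lambda_*-O_{\mathbb P}(1)$, which is positive with probability tending to one. ∎
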